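# Product Alignment Can Erase the Global Adapter: Collapse and Error Bounds for Homogeneous-Rank Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPA-LoRA keeps a rank-$r$ adapter at each client and pulls its product toward a global adapter with strength $\lambda$. Under equal ranks and full participation, its stationarity guarantee has no error floor. We show that the loss of the global adapter nevertheless has one. We construct eight isotropic quadratic losses with curvature $\mu$, gradient heterogeneity $\zeta$, and a joint optimum of rank $k\le r$. Fix any $\lambda$, any Gaussian initialization scale, any number of local steps, and any sufficiently small constant step size. With exact gradients, the long-run global adapter then tends to zero in probability as the dimension grows, leaving excess loss $k\zeta^2/(50\mu r)$. We also determine the worst excess loss at second-order points of the joint objective. For $L$-smooth convex clients with a $\mu$-strongly convex average and equal local and reference ranks, it is
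$$\Theta\!\left(\zeta^2\Big(\frac{k}{\mu r}+\frac1\lambda\Big)\right),$$
provided $L\ge5\mu$, $\lambda\ge64L$, and $r\ge C(L/\mu)^2k$ for an absolute constant $C$.

## 1 Introduction

Low-Rank Adaptation (LoRA) trains a weight update of the form $X=BA$ [1]. In federated training, averaging the factors distorts the averaged update, while averaging the products and refactorizing disrupts local optimization. FedPA-LoRA, due to Jeon et al. [2], responds by never overwriting the local factors. Its clients and server alternately decrease the joint objective
$$\Psi=\frac1N\sum_{i=1}^N\Big[f_i(X_i)+\frac\lambda2\|X_i-X_g\|_{\mathrm F}^2\Big],\qquad X_i=B_iA_i,\quad X_g=B_gA_g. \tag{1}$$
The frozen weight is absorbed into $f_i$. Local factors have inner dimension $r$, and global factors have inner dimension $R$.

For $R=r$ and full participation, Jeon et al. bound the averaged squared factor gradients by $\mathcal O((T\tau)^{-1/2})$ after $T$ rounds of $\tau$ local steps. For $L_c$-Lipschitz losses with average $F$, they also prove $F(X_g)\le\Psi+L_c^2/(2\lambda)$. If $F$ has a minimizer of rank at most $r$, a global minimizer of $\Psi$ therefore has excess loss at most $L_c^2/(2\lambda)$.

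It is natural to ask whether the algorithm has a similar guarantee on problems that are easy for centralized LoRA. We show that it does not, and we quantify the loss.

**Contributions.** Let $k$ be the rank of the minimizer of $F$, and let $\zeta$ bound the client gradients there.

- We show that product alignment creates a spurious local minimizer with $X_g=0$ for every $\lambda$, even at condition number one. With exact gradients and fixed hyperparameters, including a small step size, the standard initialization is trapped near it with probability tending to one as the dimension grows.
- For smooth, possibly nonconvex losses, we bound the weight-space gradient of the global adapter at every second-order point, when $R=r$ and $\lambda\ge L$.
- In the convex, overparameterized regime stated in the abstract, we prove that the worst excess loss at second-order points has order $\zeta^2(k/(\mu r)+1/\lambda)$.

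## 2 Related Work

### 2.1 Federated LoRA and Proximal Personalization

Without rank constraints, (1) is the objective behind pFedMe [3] and the mixture formulation of Hanzely and Richtárik [4]. It is then convex for convex losses. For quadratics with a common Hessian, averaging the optimality conditions shows that its global model minimizes $F$ for every $\lambda$. All our lower-bound instances have a common Hessian, so their errors come from the rank constraints.

Wu et al. [5] analyze a rank collapse caused by unequal client ranks. Peng et al. [6] bound the progress of a single round of rank-limited updates under heterogeneous data. Our collapse occurs with equal ranks and persists over infinitely many rounds.

### 2.2 Landscapes of Low-Rank Optimization

Ha, Liu, and Barber [7] show that second-order points of a factorized problem are fixed points of projected gradient descent. Using a result of Liu and Barber, they deduce optimality against rank-$k$ competitors when $r>(L/\mu)^2k$. Zhang [8] gives a sharper threshold for positive semidefinite factorization. For column-partitioned data, Zhu et al. [9] and Li et al. [10] show that a quadratic consensus penalty on a *factor* preserves a benign landscape.

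**Our work.** A consensus penalty on the *products* does not preserve a benign landscape. Our upper bounds use the blockwise condition of [7], together with a perturbation that moves all clients and the server at once.

## 3 Motivating Example

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\operatorname{avg}$ or a bar for a client average.

### 3.1 Eight Quadratic Clients

Let $1\le k\le r$ and $d\ge3r+k$. Let $E_1,E_2,E_\star,E_0$ be consecutive blocks of $r,r,k,r$ columns of $I_d$. Set $a=\zeta/(\mu\sqrt r)$ and fix $\delta\in[0,1/25]$.

There are two groups $g\in\{1,2\}$ of four clients. For client $i=(g,j)$, define
$$U_i=\frac{2E_g+E_{3-g}}{\sqrt5},\qquad V_i=\varsigma_jE_g,\qquad a_i=c_ja,$$
where $\varsigma=(1,1,-1,-1)$ and $c=(1,1-2\delta,1-\delta,1-\delta)$. Its loss is
$$f_i(X)=\frac\mu2\|X-M_i\|^2,\qquad M_i=X^\star+a_iU_iV_i^\top,\qquad X^\star=\frac a5E_\star E_\star^\top. \tag{2}$$
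The private terms $a_iU_iV_i^\top$ sum to zero. Hence $X^\star$ minimizes $F$, $\max_i\|\nabla f_i(X^\star)\|=\zeta$, and
$$F(0)-F(X^\star)=\frac{k\zeta^2}{50\mu r},\qquad \|\nabla F(0)\|_2=\frac{\zeta}{5\sqrt r}. \tag{3}$$

### 3.2 A Collapsed Local Minimizer

**Proposition 1.** For every $\lambda>0$, the point
$$X_i^\dagger=\frac{\mu a_i}{\mu+\lambda}U_iV_i^\top,\qquad X_g^\dagger=0$$
is a strict local minimizer of $\Psi$, viewed as a function of the products subject to $\operatorname{rank}X_i\le r$.

Every factorization of this point is therefore a local minimizer in factor space. Each client spends its whole rank on private directions, and these cancel at the server. Increasing $\lambda$ shrinks the local products but does not free their rank for the shared direction.

## 4 Main Results

### 4.1 Collapse from the LoRA Initialization

We consider FedPA-LoRA with full participation and exact gradients. In round $t$, client $i$ starts from its previous factors and takes $\tau$ simultaneous gradient steps of size $\eta$ on
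$$\mathcal L_i^{(t)}(B,A)=f_i(BA)+\frac\lambda2\|BA-X_g^{(t-1)}\|^2.$$
The server sets $X_g^{(t)}$ to a best rank-$R$ approximation of $\bar X^{(t)}$. Initially $B_i=0$ and $X_g=0$, and all clients share one matrix $A^{(0)}$ with independent $\mathcal N(0,\alpha^2/d)$ entries.

**Theorem 1 (Collapse of the global adapter).** Fix $1\le k\le r\le R$ and $\mu,\zeta>0$. For large $d$, use the losses (2) with $\delta=(\log d)^{-2}$. For every $\lambda,\alpha>0$ there is $\eta_0>0$, independent of $d$, such that for all fixed $\eta\in(0,\eta_0]$, $\tau\ge1$, and $\varepsilon>0$,
$$\lim_{d\to\infty}\Pr\Big[\limsup_{t\to\infty}\|X_g^{(t)}\|\le\varepsilon\Big]=1.$$

By (3), the long-run excess loss tends in probability to $k\zeta^2/(50\mu r)$, which is that of the unadapted model. The losses do not depend on $\lambda,\alpha,\eta,\tau$, or $R$. The required dimension may depend on the hyperparameters, and we do not estimate it.

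**Remark 1.** On the runs in the proof, the factors are bounded and $f_i\le8\Psi^{(0)}$, so $\|\nabla f_i\|<3\zeta$. Replacing each quadratic by its radial Huber version with maximal slope $3\zeta$ changes neither these runs nor (3). The collapse therefore occurs with smooth, Lipschitz losses, bounded gradients, and bounded factors, as assumed in [2].

### 4.2 Guarantees at Second-Order Points

All-zero factors are always stationary, so first-order stationarity alone cannot control the excess loss. Call the collection $\theta$ of local and global factors a *second-order point* if
$$\liminf_{t\to0}\frac{\Psi(\theta+tw)-\Psi(\theta)}{t^2}\ge0\quad\text{for every direction }w.$$
Every local minimizer qualifies. For $C^2$ losses, the condition says that the gradient vanishes and the Hessian is positive semidefinite.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Convexity and low-rank optimum).** Each $f_i$ is convex, and $F$ is $\mu$-strongly convex. Its minimizer satisfies $\operatorname{rank}X^\star\le k$ and $\max_i\|\nabla f_i(X^\star)\|\le\zeta$, where $k\ge1$.

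**Theorem 2 (Weight-space gradient).** Suppose Assumption 1 holds, $R=r$, and $\lambda\ge L$. At a second-order point, let $G=\max_i\|\nabla f_i(X_i)\|$. Then, for every $1\le m\le r$,
$$\|\nabla F(X_g)\|_2\le4L\,\sigma_{r-m+1}(X_g)+\frac{21G}{\sqrt m}+\frac{3LG}{\lambda}.$$

Here $\sigma_j$ denotes the $j$-th largest singular value, and $G\le L_c$ for Lipschitz losses. In Proposition 1 we have $X_g=0$ and $G\le1.02\zeta$. By (3), the middle term is therefore necessary up to a constant when $m=r$.

**Theorem 3 (Tight excess loss).** Write $\mathcal E=F(X_g)-F(X^\star)$ and $\kappa=L/\mu$. There is an absolute constant $C$ for which the following hold.

(a) Under Assumptions 1 and 2, if $R=r\ge C\kappa^2k$ and $\lambda\ge64L$, every second-order point satisfies
$$\mathcal E\le C\zeta^2\Big(\frac{k}{\mu r}+\frac1\lambda\Big).$$

(b) If $\kappa\ge5$, $\lambda\ge6\mu$, and $k\le r\le R$, some quadratic instance satisfying both assumptions has a local minimizer with
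$$\mathcal E\ge\frac{\zeta^2}{256}\Big(\frac{k}{\mu r}+\frac1\lambda\Big).$$

The proof gives $C=544^2$, which we have not optimized.

**Remark 2.** The floor is specific to the product penalty. For the losses (2) with $R=r$, replace it in (1) by $\frac\lambda2(\|B_i-B_g\|^2+\|A_i-A_g\|^2)$. Along bounded second-order points, stationarity forces the factor differences to be $\mathcal O(1/\lambda)$. A common translation of all factors leaves this penalty unchanged. Hence every limit point as $\lambda\to\infty$ is a second-order point of $F(BA)$. Such points are global minimizers [9, Theorem 8], so their product is $X^\star$.

## 5 Conclusion

Stronger product alignment does not guarantee a better global adapter. In the regime of Theorem 3, the worst-case bound improves by only a constant factor once $\lambda$ exceeds $\mu r/k$. The remaining floor is attained asymptotically by actual runs, and a larger reference rank does not remove it.

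Theorems 2 and 3 concern the landscape. We do not prove that FedPA-LoRA always reaches a second-order point, or that the standard initialization reaches the minimizer used for the $1/\lambda$ lower bound.

## Appendices

Appendix A constructs the local minimizers, Appendix B proves Theorem 1, and Appendix C proves the upper bounds. In Appendices A and B we set $\mu=1$ by dividing the objective by $\mu$ and rescaling $\lambda,\zeta,\eta$.

## A Spurious Local Minimizers

### A.1 Preliminaries

Consider quadratics with a common Hessian $\mathcal H$ and rank-$r$ matrices $X_i^\dagger$ with mean $X_g^\dagger$. Let $\Psi^\dagger$ be the objective value there, and put
$$S_i=\nabla f_i(X_i^\dagger)+\lambda(X_i^\dagger-X_g^\dagger).$$
For $X_i=X_i^\dagger+H_i$, write $h=\max_i\|H_i\|$ and $\mathcal V=\operatorname{avg}\|H_i-\bar H\|^2$. Expanding gives, for every $X_g$,
$$\Psi-\Psi^\dagger=\operatorname{avg}\Big[\langle S_i,H_i\rangle+\tfrac12\langle H_i,\mathcal HH_i\rangle\Big]+\tfrac\lambda2\mathcal V+\tfrac\lambda2\|X_g-\bar X\|^2. \tag{4}$$
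Let $P_i,Q_i$ project onto the column and row spaces of $X_i^\dagger$. If $\operatorname{rank}X_i\le r$ and $h$ is small, the Schur complement of the leading block vanishes. Thus
$$P_i^\perp H_iQ_i^\perp=P_i^\perp H_i(X_i^\dagger)^+H_iQ_i^\perp+\mathcal O(h^3), \tag{5}$$
where $^+$ denotes the pseudoinverse.

### A.2 Proof of Proposition 1

Here $\mathcal H$ is the identity and $S_i=-X^\star$. Put $x_i=\|P_iH_iE_\star\|$ and $y_i=\|E_\star^\top H_iQ_i\|$. Since $a_i\ge23a/25$, (5) gives
$$\langle S_i,H_i\rangle\ge-\tfrac5{23}(1+\lambda)x_iy_i-\mathcal O(h^3).$$

By (5), the disjoint blocks $(I-E_\star E_\star^\top)H_iE_\star$ and $E_\star^\top H_i(I-E_\star E_\star^\top)$ equal $P_iH_iE_\star$ and $E_\star^\top H_iQ_i$ up to $\mathcal O(h^2)$. For any matrices $Y_i$, Cauchy–Schwarz gives
$$\|\operatorname{avg}P_iY_i\|^2\le\|\bar P\|_2\operatorname{avg}\|P_iY_i\|^2,$$
and the same holds for right multiplication by $Q_i$. In our instance $\|\bar P\|_2=9/10$ and $\|\bar Q\|_2=1/2$. Adding the variances of the two blocks,
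$$\mathcal V\ge\operatorname{avg}\Big(\frac{x_i^2}{10}+\frac{y_i^2}2\Big)-\mathcal O(h^3)\ge\frac{\operatorname{avg}x_iy_i}{\sqrt5}-\mathcal O(h^3).$$
Since $5\sqrt5/23<0.49$ and $\operatorname{avg}\|H_i\|^2=\mathcal V+\|\bar H\|^2$, (4) yields
$$\Psi-\Psi^\dagger\ge0.01\operatorname{avg}\|H_i\|^2+\tfrac\lambda2\|X_g-\bar X\|^2-\mathcal O(h^3). \tag{6}$$
The remainder is uniform in $\delta\in[0,1/25]$ and in $X_g$. ∎

### A.3 Proof of Theorem 3(b)

If $k/r\ge1/\lambda$, Proposition 1 and (3) suffice. Otherwise $6\le\lambda\le r$, and it is enough to attain $\mathcal E\ge\zeta^2/(128\lambda)$.

**Construction.** Let $m=\lceil2r/\lambda\rceil$ and $q=m/r$, so that $2/\lambda\le q\le3/\lambda\le1/2$. In dimension $r+m$, let $\Pi$ project onto the first $r$ coordinates. For $j\in\{1,\dots,r\}$, let $\Pi_j$ project onto the cyclic window of $m$ of these coordinates starting at $j$.

For the $2r$ clients $i=(j,\pm)$, set
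$$X_i^\dagger=x(\Pi-\Pi_j\pm\Pi^\perp),\qquad X_g^\dagger=z\Pi,\qquad S_i=\frac zq\Pi_j,$$
where $x=\zeta/(4\sqrt{r\lambda})$ and $z=(1-q)x$. Each $X_i^\dagger$ has rank $r$, and their mean is $X_g^\dagger$. Writing $\operatorname{off}X$ for the off-diagonal part, define
$$f_i(X)=\tfrac12\|X\|^2+2\|\operatorname{off}X\|^2+\langle C_i,X\rangle,\qquad C_i=S_i-X_i^\dagger-\lambda(X_i^\dagger-X_g^\dagger).$$
These losses are 1-strongly convex and 5-smooth, and $S_i$ agrees with its definition in A.1. Since $\bar C=0$, we have $X^\star=0$. Moreover,
$$\|C_i\|\le x\big(\sqrt{r/q}+\sqrt r+\lambda\sqrt{2qr}\big)\le4x\sqrt{r\lambda}=\zeta,\qquad \mathcal E=\frac{rz^2}2\ge\frac{\zeta^2}{128\lambda}.$$

**Local minimality.** Let $\mathcal M_j$ keep the off-diagonal entries whose row or column lies in window $j$. By (5),
$$\langle S_i,H_i\rangle\ge-\frac1q\|\Pi_jH_iQ_i\|\,\|P_iH_i\Pi_j\|-\mathcal O(h^3)\ge-\frac{\|\mathcal M_jH_i\|^2}{2q}-\mathcal O(h^3).$$
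Each entry is kept by at most a fraction $2q$ of the clients, so
$$\operatorname{avg}\|\mathcal M_jH_i\|^2\le2\mathcal V+4q\|\operatorname{off}\bar H\|^2.$$
Hence $\operatorname{avg}\langle S_i,H_i\rangle\ge-\frac\lambda2\mathcal V-2\|\operatorname{off}\bar H\|^2-\mathcal O(h^3)$. Substituting in (4) and using Jensen's inequality gives
$$\Psi-\Psi^\dagger\ge\tfrac12\operatorname{avg}\|H_i\|^2+\tfrac\lambda2\|X_g-\bar X\|^2-\mathcal O(h^3).\qquad∎$$

## B Proof of Theorem 1

The run starts near a fixed point and leaves along its most unstable directions. We show that it then follows a symmetric run into the neighborhood controlled by (6).

### B.1 Reduction to Fixed Dimension

Let $n=2r+k$ and write $A^{(0)}=[H,K]$, where $H$ has $n$ columns. An orthogonal change of the last $d-n$ columns preserves the losses and turns $K$ into $[(KK^\top)^{1/2},0]$. Columns of $A_i$ beyond $n+r$ and rows of $B_i$ beyond $n$ then stay zero. The state $\theta=(B_i,A_i)_{i\le8}$ thus lies in a space independent of $d$.

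Let $\theta^\circ$ be the state with all $B_i=0$ and $A_i=\alpha E_0^\top$. Put $\epsilon=d^{-1/2}$ and write $A^{(0)}=\alpha E_0^\top+\epsilon\Xi$. We have $\mathbb E\|KK^\top-\alpha^2I\|^2=\mathcal O(1/d)$ and $\|(KK^\top)^{1/2}-\alpha I\|\le\|KK^\top-\alpha^2I\|/\alpha$. Hence $\Xi$ is bounded in probability. The $r\times r$ matrix
$$Y=(E_1+E_2)^\top\Xi^\top$$
has independent $\mathcal N(0,2\alpha^2)$ entries.

It therefore suffices to fix $K_0$ and prove $\limsup_t\|X_g^{(t)}\|\le\varepsilon$ for all large $d$, uniformly over $\|\Xi\|\le K_0$ and $\sigma_r(Y)\ge1/K_0$. Constants below may depend on $K_0$ and the fixed parameters, but not on $d$.

### B.2 Descent and Boundedness

**Lemma 1.** There are $\eta_0,\Lambda>0$, depending only on $r,k,\zeta,\lambda,\alpha$, with the following property. For $\eta\le\eta_0$ and any start within distance 1 of $\theta^\circ$, all local iterates have norm at most $\Lambda$. Along each local step, the Hessian of $\mathcal L_i^{(t)}$ has norm at most $1/\eta$. Consequently $\Psi^{(t)}$ is nonincreasing and $f_i\le8\Psi^{(0)}$ throughout.

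*Proof.* We use induction over local steps and the approximate conservation law of [11]. Suppose each earlier step lowered its objective by at least $\frac\eta2\|\nabla\mathcal L_i^{(t)}\|^2$. The server step minimizes $\Psi$ over $X_g$. Thus $f_i\le8\Psi^{(0)}$, which bounds all products and references, and the sum of $\eta\|\nabla\mathcal L_i^{(t)}\|^2$ so far is at most $16\Psi^{(0)}$.

One step changes $B^\top B-AA^\top$ by $\eta^2(\nabla_B^\top\nabla_B-\nabla_A\nabla_A^\top)$, where $\nabla_B,\nabla_A$ are the factor gradients. For $\eta\le1$, its total change is at most $16\Psi^{(0)}$. The identity
$$\|B^\top B\|^2+\|AA^\top\|^2=\|B^\top B-AA^\top\|^2+2\|BA\|^2$$
now bounds the current factors by some $\Lambda$ independent of $\eta$ and $\tau$.

Let $\Gamma\ge1$ bound the local gradients and Hessians on the ball of radius $\Lambda+1$. For $\eta\le1/\Gamma$, the next step stays in that ball and achieves the required decrease. ∎

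We also require $\eta_0(1+\lambda)\alpha^2<1$.

### B.3 Linearization

Let $\Phi_\delta$ be the polynomial map that performs one round with the untruncated reference $\bar X$. It fixes $\theta^\circ$ because $M_iE_0=0$. Put $J_\delta=D\Phi_\delta(\theta^\circ)$.

On bounded states, the true round differs from $\Phi_\delta$ by $\mathcal O(\|X_g-\bar X\|)$. Since $R\ge r$,
$$\|X_g-\bar X\|\le\|\bar X(I-E_0E_0^\top)\|. \tag{7}$$
The matrix on the right is a homogeneous quadratic function of $y=\theta-\theta^\circ$. The true run therefore satisfies
$$y_{t+1}=J_\delta y_t+\mathcal O(\|y_t\|^2). \tag{8}$$

Write $A_i^\top=\alpha E_0+C_i$ and $\chi=1-\eta(1+\lambda)\alpha^2>0$. A linearized local step is
$$B_i^+=\chi B_i+\eta M_iC_i+\eta\lambda\alpha^2\bar B^{\rm start},\qquad C_i^+=C_i+\eta M_i^\top B_i,$$
where $\bar B^{\rm start}$ is the mean at the start of the round. This splits into three blocks.

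**Private block.** On the 24 matrices $(E_1^\top B_i,E_2^\top B_i,V_i^\top C_i)$, a round acts entrywise through
$$J^{\rm p}=T^\tau+\sum_{l<\tau}T^l\mathcal A,\qquad T=\operatorname{diag}(T_i),\qquad T_i=\begin{pmatrix}\chi I_2&\eta a_iu_i\\ \eta a_iu_i^\top&1\end{pmatrix}.$$
Here $u_i=(2,1)^\top/\sqrt5$ in group 1 and $u_i=(1,2)^\top/\sqrt5$ in group 2. The symmetric matrix $\mathcal A$ replaces each client's vector $(b_i,p_i)\in\mathbb R^2\times\mathbb R$ by $(\eta\lambda\alpha^2\bar b,0)$.

The matrix $J^{\rm p}$ is nonnegative and irreducible, with positive diagonal. By the Perron–Frobenius theorem, it has a simple, strictly dominant eigenvalue $\rho_\delta$ with positive right and left eigenvectors $w_\delta,\ell_\delta$. Normalize them by $\|w_\delta\|=1$ and $\ell_\delta^\top w_\delta=1$. Strict monotonicity of the Perron root gives $\rho_\delta>1$, and shows that $\rho_\delta$ exceeds the spectral radius of $T^\tau$.

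**Shared block.** The variables $(E_\star^\top B_i,E_\star^\top C_i)$ obey the analogous recursion with coupling $a/5\le a_i/\sqrt5$. Its round matrix is nonnegative and entrywise at most the proper principal submatrix of $J^{\rm p}$ indexed by $(E_1^\top B_i,V_i^\top C_i)$. Its spectral radius is thus below $\rho_\delta$.

**Remaining block.** The other components of $C_i$ are constant.

Put $\rho=\rho_0$ and $w=w_0$. Simplicity gives $\rho_\delta=\rho+\mathcal O(\delta)$, $w_\delta\to w$, and $\ell_\delta\to\ell_0$. By continuity of the spectral gap, there is $\rho'<\rho$ such that, uniformly for small $\delta$,
$$J_\delta^ty_0=\epsilon\,\omega\,\rho_\delta^t\;w_\delta\otimes Y+\mathcal O(\epsilon\rho'^{\,t}), \tag{9}$$
with a scalar $\omega$ that we now compute.

**The dominant mode is excited.** Swapping the groups and the first two coordinates preserves $J^{\rm p}$, and hence $\ell_\delta$. The left eigenvector equation therefore reads
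$$(\rho_\delta I-T_i^\tau)\ell_{\delta,i}=(\beta,\beta,0)^\top,$$
where $\beta$ is common to all clients and bounded away from zero as $\delta\to0$. The Neumann series shows that the third coordinate of $\ell_{\delta,i}$ equals $\phi(a_i)$. Here $\phi$ is a power series with nonnegative coefficients, common to both groups and convergent on $[0,a]$. The term $T_i^{3\tau}$ gives it a cubic coefficient bounded away from zero.

The initial private variables are $(0,0,\epsilon V_i^\top\Xi^\top)$. Pairing them with $\ell_\delta$ gives (9) with
$$\omega=\phi(a)+\phi((1-2\delta)a)-2\phi((1-\delta)a).$$
Every monomial contributes nonnegatively to this second difference, and the cubic contributes at least a constant times $\delta^2$. Hence $c\delta^2\le\omega=\mathcal O(1)$ for a constant $c>0$.

### B.4 Leaving the Initialization

Choose a norm $|\cdot|$ in which $J_0$ has operator norm $\rho$. Then (8) gives $|y_{t+1}|\le\varrho|y_t|+C|y_t|^2$ for some $\varrho=\rho+\mathcal O(\delta)\ge\rho$.

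While $|y_0|\varrho^t$ is below a small constant, induction gives
$$|y_t|\le|y_0|\varrho^t\prod_{l<t}\big(1+2C|y_0|\varrho^l\big)\le2|y_0|\varrho^t.$$
Afterwards, $|y_t|=\mathcal O(|y_0|\varrho^t)$ follows from boundedness. Since $\delta\log d\to0$, summing the errors in (8) yields, for $t=\mathcal O(\log d)$,
$$|y_t|=\mathcal O(|y_0|\rho^t),\qquad y_t=J_\delta^ty_0+\mathcal O(|y_0|^2\rho^{2t}). \tag{10}$$
These estimates also apply after restarting the clock, and to runs with $\delta=0$.

Let $t_0$ be the first integer with $\rho^{t_0}\ge\epsilon^{-1/2}$, and put $s=\epsilon\omega\rho_\delta^{t_0}$. Then $s$ has order $\omega\sqrt\epsilon$, and $\omega\ge c(\log d)^{-4}$. Both errors in (9) and (10) are $o(s)$, so
$$y_{t_0}=s\,(w\otimes Y+o(1)). \tag{11}$$

### B.5 The Symmetric Run

Let $\tilde\theta_t$ be the run with $\delta=0$ started at $\theta^\circ+s\,w\otimes Y$. Take an SVD $Y=O_1\Sigma O_2^\top$. Replace $E_1,E_2,E_0$ by $E_1O_1,E_2O_1,E_0O_2$, and each $(B_i,A_i)$ by $(B_iO_2,O_2^\top A_i)$. This preserves the losses, the products, and the form of $\theta^\circ$, so we may assume that $Y$ is diagonal.

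For $\delta=0$, the vector $w$ is also invariant under permutations within a group. The run therefore starts in the family $\mathcal S$ of states
$$B_i=E_g\mathsf b_1+E_{3-g}\mathsf b_2,\qquad A_i^\top=V_i\mathsf p+E_0\mathsf q,$$
where $\mathsf b_1,\mathsf b_2,\mathsf p,\mathsf q$ are diagonal and common to all clients. On $\mathcal S$,
$$\bar X=\tfrac12(E_1+E_2)(\mathsf b_1+\mathsf b_2)\mathsf qE_0^\top,$$
so the right side of (7) vanishes. Also $X^\star A_i^\top=0$ and $B_i^\top X^\star=0$.

Substitution into the update shows that $\mathcal S$ is invariant and that the $r$ diagonal positions evolve independently. Each position $x=(b,p,q)\in\mathbb R^2\times\mathbb R\times\mathbb R$ takes gradient steps on
$$\tfrac12\|bp-au\|^2+\tfrac\lambda2\|bp\|^2+\tfrac12\|bq\|^2+\tfrac\lambda2\|bq-z\|^2,\qquad u=(2,1)^\top/\sqrt5.$$
At the start of each round, $z$ is reset to the projection of $bq$ onto the line through $(1,1)^\top$. Let $\psi(x)$ be the objective after this reset. The first local gradient of a round equals $\nabla\psi$. The Hessian bound in Lemma 1 and Cauchy–Schwarz give
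$$\psi(x_t)-\psi(x_{t+1})\ge\max\Big\{\frac\eta2\|\nabla\psi(x_t)\|^2,\ \frac{\|x_{t+1}-x_t\|^2}{2\eta\tau}\Big\}. \tag{12}$$

Initially $\psi=a^2/2+o(1)$. By (10), $\tilde\theta_t-\theta^\circ=s\rho^tw\otimes Y+\mathcal O(s^2\rho^{2t})$. Let $t_1$ be the first time that $s\rho^t$ exceeds a sufficiently small constant. Since $\sigma_r(Y)\ge1/K_0$, every position moves by at least a positive constant in the next round. By (12), from then on $\psi\le a^2/2-c_1$ for a constant $c_1>0$.

At a critical point of $\psi$, the equation $q\,\partial_q\psi=0$ forces $bq=0$. If also $\psi<a^2/2$, then $p\ne0$, and $\nabla_b\psi=0$ gives $bp=au/(1+\lambda)$. Such a point is a global minimizer, and in general
$$\psi-\min\psi\ge\tfrac12\big\|bp-\tfrac{a}{1+\lambda}u\big\|^2+\tfrac12\|bq\|^2.$$
For fixed $\upsilon>0$, the gradient is thus bounded away from zero on the compact set where $\|x\|\le\Lambda$ and $\min\psi+\upsilon\le\psi\le a^2/2-c_1$. By (12), at some time $t_2=t_1+\mathcal O(1)$ every position has $\psi\le\min\psi+\upsilon$. Therefore
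$$\max_i\Big\|\tilde X_i^{(t_2)}-\frac a{1+\lambda}U_iV_i^\top\Big\|\le\sqrt{2r\upsilon},\qquad s\rho^{t_2}=\mathcal O(1),\qquad t_2=\mathcal O(\log d). \tag{13}$$

### B.6 Tracking and Trapping

**Tracking.** Let $e_t=|\theta_{t_0+t}-\tilde\theta_t|$ for $t\le t_2$. By (10), both states lie within $\mathcal O(s\rho^t)$ of $\theta^\circ$. Three terms contribute to $e_{t+1}$.

- The derivative of $\Phi_0$ between the two states has norm at most $\rho+\mathcal O(s\rho^t)$.
- Replacing $\Phi_0$ by $\Phi_\delta$ costs $\mathcal O(\delta s\rho^t)$, since both fix $\theta^\circ$.
- Truncation costs $\mathcal O(s\rho^te_t)$, since the quadratic function in (7) vanishes at $\tilde\theta_t$.

With $\hat e_t=e_t/(s\rho^t)$, we obtain
$$\hat e_{t+1}\le(1+Cs\rho^t)\hat e_t+C\delta.$$
By (11) and (13), $\hat e_0=o(1)$, $\sum_{t<t_2}s\rho^t=\mathcal O(1)$, and $\delta t_2=o(1)$. Hence $e_{t_2}=o(1)$.

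Put $h_t=\max_i\|X_i^{(t)}-X_i^\dagger\|$. Since $\upsilon$ is arbitrary and $\delta\to0$, for every fixed positive threshold and all large $d$, some $h_t$ falls below that threshold.

**Trapping.** By (6), there are $h^\ast,c_2>0$ such that $\Psi^{(t)}-\Psi^\dagger\ge c_2h_t^2$ whenever $h_t\le h^\ast$. Also $\|X_g^{(t)}\|\le\|\bar X^{(t)}\|\le h_t$, so $\Psi^{(t)}-\Psi^\dagger\le Ch_t$.

In any factorization of $X_i^\dagger$ with inner dimension $r$, the columns of $B_i$ span the range of $U_i$, and those of $A_i^\top$ span the range of $V_i$. With reference zero, its factor gradients vanish. By compactness and continuity, there is $h'\in(0,\min\{\varepsilon,h^\ast\}]$, uniform in $\delta$, such that $h_t\le h'$ implies $h_{t+1}\le h^\ast$.

Choose a time with $h_t\le h'$ and $Ch_t\le c_2h'^2$. Since $\Psi$ is nonincreasing, induction gives $h_t\le h'$ at all later times. Thus $\limsup_t\|X_g^{(t)}\|\le\varepsilon$. ∎

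## C Upper Bounds

Fix a second-order point with $R=r$. Write
$$D_i=X_i-X_g,\qquad G_i=\nabla f_i(X_i),\qquad S_i=G_i+\lambda D_i,\qquad \gamma=\|\bar G\|_2.$$

### C.1 Preliminary Lemmas

The first lemma is due to Ha, Liu, and Barber [7, Theorem 1]. We include a proof because our losses need not be twice differentiable.

**Lemma 2.** Let $\varphi$ be $\beta$-smooth, and let $(B,A)$ be a second-order point of $\varphi(BA)$ with inner dimension $r$. Then $X=BA$ and $S=\nabla\varphi(X)$ satisfy $X^\top S=0$, $SX^\top=0$, and $\|S\|_2\le\beta\sigma_r(X)$.

*Proof.* Stationarity gives $B^\top S=0$ and $SA^\top=0$. If $S\ne0$, choose unit singular vectors with $u^\top Sv=-\|S\|_2$. Testing the direction $(c\,ux^\top,c^{-1}yv^\top)$ and minimizing over $c>0$ gives
$$\|S\|_2\,x^\top y\le\beta\|A^\top x\|\,\|By\|.$$
If $\operatorname{rank}X=r$, take $x=B^\top u_r$ and $y=Av_r$, where $u_r,v_r$ are the $r$-th singular vectors of $X$. Otherwise $B$ or $A^\top$ has a nonzero kernel vector, and taking $x=y$ equal to it gives $S=0$. ∎

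Applying Lemma 2 to each client and to the server gives
$$X_i^\top S_i=0,\quad S_iX_i^\top=0,\quad \|S_i\|_2\le(L+\lambda)\sigma_r(X_i),\quad \bar DX_g^\top=0,\quad \|\bar D\|_2\le\sigma_r(X_g). \tag{14}$$

**Lemma 3.** If $\lambda\ge L$, then $\lambda\|D_i\|\le3\|G_i\|$.

*Proof.* The matrix $X_i-S_i/\lambda=X_g-G_i/\lambda$ is within distance $\|G_i\|/\lambda$ of the matrices of rank at most $r$. By (14), its nonzero singular values are those of $X_i$ together with those of $S_i/\lambda$.

Replacing $S_i/\lambda$ by $S_i/(L+\lambda)$ cannot increase this distance. After the replacement, (14) shows that the distance equals $\|S_i\|/(L+\lambda)$. Hence $\|S_i\|\le2\|G_i\|$, and $\lambda D_i=S_i-G_i$ finishes the proof. ∎

### C.2 Proof of Theorem 2

Let $(u_j,\sigma_j,v_j)$ be the singular triples of $X_g$, and let $I=\{r-m+1,\dots,r\}$. Set
$$\sigma=\sigma_{r-m+1},\qquad \nu=\sum_{j\in I}\sigma_j,\qquad \Delta=\frac{3G}\lambda,\qquad x=\frac{\lambda\nu}m,\qquad z=\frac{\lambda\Delta}{\sqrt m}.$$

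**Step 1: Blockwise bound.** Lemma 3 gives $\|D_i\|\le\Delta$. Mirsky's inequality $\sum_j(\sigma_j(X_i)-\sigma_j)^2\le\|D_i\|^2$ then yields $m\sigma_r(X_i)\le\nu+\sqrt m\Delta$. By (14) and $\bar G=\bar S-\lambda\bar D$,
$$\|S_i\|_2\le2x+2z,\qquad \gamma\le3x+2z. \tag{15}$$

**Step 2: Joint perturbation.** Choose unit vectors with $u^\top\bar Gv=-\gamma$. For $j\in I$, put $P_j=uu_j^\top$ and $Q_j=v_jv^\top$. Move every local and global pair along the line
$$(B,A)\mapsto\big((I_d+tP_j)B,\ A(I_d+tQ_j)\big).$$
The first-order change of $\Psi$ vanishes. Smoothness and the second-order condition give
$$0\le-\gamma\sigma_j+\operatorname{avg}\Big[(u^\top S_iv)(u_j^\top D_iv_j)+\frac L2\|P_jX_i+X_iQ_j\|^2+\frac\lambda2\|P_jD_i+D_iQ_j\|^2\Big].$$
Sum over $j\in I$, using
$$\sum_j|u_j^\top D_iv_j|\le\sqrt m\Delta,\qquad \sum_j\|P_jD_i+D_iQ_j\|^2\le4\Delta^2,\qquad \sum_j\|P_jX_i+X_iQ_j\|^2\le8\sigma\nu+8\Delta^2.$$
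With (15) and $L\le\lambda$, this yields $\gamma\nu\le\sqrt m\Delta(2x+2z)+4L\sigma\nu+6\lambda\Delta^2$. Multiplying by $\lambda/m$,
$$\gamma x\le(2z+4L\sigma)x+8z^2. \tag{16}$$

**Step 3: Combining the bounds.** If $x\le5z/3$, then (15) gives $\gamma\le7z$. Otherwise (16) gives $\gamma\le7z+4L\sigma$. In both cases,
$$\gamma\le\frac{21G}{\sqrt m}+4L\sigma_{r-m+1}(X_g). \tag{17}$$
Finally, $\|\nabla F(X_g)-\bar G\|\le L\Delta$. ∎

### C.3 Proof of Theorem 3(a)

Let $e=\|X_g-X^\star\|$, so that $e^2\le2\mathcal E/\mu$.

**Step 1: Gradient sizes.** Lemma 3 and $\lambda\ge6L$ give $\|G_i\|\le2\|\nabla f_i(X_g)\|$. Smooth convex functions satisfy
$$\|\nabla f(X)-\nabla f(Y)\|^2\le2L\big[f(X)-f(Y)-\langle\nabla f(Y),X-Y\rangle\big].$$
Since $\nabla F(X^\star)=0$, we obtain
$$G\le2(\zeta+Le),\qquad \operatorname{avg}\|G_i\|^2\le8\zeta^2+16L\mathcal E. \tag{18}$$

**Step 2: From gradients to loss.** Convexity and smoothness at $X_i$ give
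$$\mathcal E\le\langle\bar G,X_g-X^\star\rangle+\frac L2\operatorname{avg}\|D_i\|^2.$$
Let $\Pi$ project onto the column space of $X^\star$. Then $X_g-X^\star=\Pi(X_g-X^\star)+\Pi^\perp X_g$. The first summand has rank at most $k$, so it contributes at most $\sqrt k\,\gamma e$. For the second, (14) gives
$$\langle\bar G,\Pi^\perp X_g\rangle=\operatorname{avg}\langle S_i,\Pi^\perp X_g\rangle=-\operatorname{avg}\langle G_i+\lambda D_i,\Pi^\perp D_i\rangle\le\frac{\operatorname{avg}\|G_i\|^2}{4\lambda}.$$
Lemma 3 also gives $\frac L2\|D_i\|^2\le3\|G_i\|^2/(4\lambda)$. With (18) and $\lambda\ge64L$,
$$\mathcal E\le\sqrt k\,\gamma e+\frac{8\zeta^2}\lambda+\frac{\mathcal E}4. \tag{19}$$

**Step 3: Using the spare rank.** Take $m=\lceil r/2\rceil$. Since $\sum_{j>k}\sigma_j(X_g)^2\le e^2$ and $k\le r/4$, we have $\sigma_{r-m+1}(X_g)\le2e/\sqrt r$. Thus (17) and (18) give $\gamma\le(60\zeta+68Le)/\sqrt r$. For $r\ge544^2\kappa^2k$,
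$$\sqrt k\,\gamma e\le60\zeta\sqrt{\frac{2k\mathcal E}{\mu r}}+136\kappa\sqrt{\frac kr}\,\mathcal E\le\frac{7200\,k\zeta^2}{\mu r}+\frac{\mathcal E}2.$$
Substituting in (19) gives
$$\mathcal E\le\frac{28800\,k\zeta^2}{\mu r}+\frac{32\zeta^2}{\lambda}.\qquad∎$$
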